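# Approximation schemes for minimax regret newsboy models with a fixed number of budget constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-item newsboy models with divisible orders, in which regret is measured against the best order that the same budgets would have allowed. For any fixed number $m$ of budgets, we give a fully polynomial-time approximation scheme for minimax regret under interval, discrete or mixed demand scenarios. The error is relative to the optimal regret, however small, and no budget is exceeded. The scheme still applies when each item is an arbitrary bounded linear program with its own finite list of scenarios. For newsboy items we extend it to mean–variance information, budgeted demand deviations, and type-1 Wasserstein balls on a box under a weighted $\ell_1$ metric. The extension has an additional absolute error $\eta$ and takes time polynomial in $\log(1/\eta)$. We also prove lower bounds for interval scenarios. With one budget it is NP-hard to decide whether ordering nothing is optimal. Under the Exponential Time Hypothesis, the exponent of $1/\varepsilon$ must grow linearly in $m$, as ours does. When $m$ is part of the input, the best polynomial-time ratio is exactly 2 unless NP = RP.

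*Keywords:* Inventory; Newsboy model; Minimax regret; Robust optimization; Approximation schemes

## 1. Introduction

This paper is about a retailer who divides limited resources among many items before demand is known, and who is judged afterwards against the best decision that was available. Vairaktarakis [1] studied regret for the multi-item newsboy with a budget, describing demand by intervals or lists of values. For intervals he obtained linear-time algorithms.

The benchmark in [1] orders the realized demand of every item, whether or not the budget covers it. Regret then separates by item, but it includes profit that no feasible order could have earned. Regret in the sense of Savage [2] compares an order with the best *feasible* order. We shall see that an optimal order for the first criterion can be worse than optimal for the second by a factor of $n-1$, where $n$ is the number of items. The second criterion is harder to optimize, because even evaluating one order is a nonconvex problem over exponentially many joint scenarios.

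Earlier work handles a budget well when the objective is worst-case expected cost (see [3,4]). It handles regret well for a single item, under moment information [5] or Wasserstein ambiguity [6]. Exact algorithms also exist for some linear allocation models [7] and for nested booking limits on one resource [8]. For regret with orders fixed in advance and coupled by capacity, the literature offers integer programs, heuristics and affine decision rules (see [9–11]). We know of no earlier approximation scheme for this problem, even with one budget and interval demand.

The general theory of minimax regret does not supply one. Minimax regret linear programming with interval costs is strongly NP-hard [12,13]. The midpoint scenario gives a ratio of 2 [14,15], and Kasperski and Zieliński [13] recently excluded ratios below about 1.0287 under the Unique Games Conjecture. The schemes of [16] need a constant number of joint scenarios. Shapley–Folkman bounds for separable problems [17] are additive. An additive error is not enough here, since regret is a difference of profits and may be exponentially smaller than either of them.

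Our main result is that a fixed number of budgets suffices for a fully polynomial-time approximation scheme (FPTAS), provided orders are divisible. The items may be arbitrary bounded linear programs with finite scenario lists. The reason is geometric. Against any order, at most $2(m+1)$ items can absorb small rounding errors in all the others, at the expense of a small fraction of the regret. We also show that the restriction on $m$ is needed unless NP = RP. Under that assumption, the same argument raises the lower bound of [13] for linear programming to the tight value 2.

Several tools are borrowed. Our geometric lemma is a variant of the quantitative Steinitz theorem [18], and we choose coordinates with the barycentric spanners of [19]. Passing from approximate evaluation to approximate minimization by the ellipsoid method [20] is a known device, used for robust problems in [21,22]. Our contribution is the evaluation of regret with relative error, together with the lower bounds.

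## 2. Problem formulation and basic results

We use the following notation, most of it from [1].

- $n,\ m$: numbers of items and of budgets, $m\ge1$,
- $r_i\ge c_i\ge s_i$: unit revenue, cost and salvage value of item $i$,
- $l_i\ge0$: additional penalty per lost sale,
- $u_i=r_i-c_i+l_i,\ o_i=c_i-s_i$: unit underage and overage costs,
- $Q_i\in[0,M_i],\ d_i$: order quantity and demand,
- $a_i,\ W\in\mathbb R^m_+$: unit resource use and budget vector,
- $L$: encoding length of the data, all of which are rational,
- $\varepsilon$: relative accuracy, with $1/\varepsilon$ a positive integer.

The profit of a newsboy item is

$$\pi_i(Q_i,d_i)=\min\{u_iQ_i-l_id_i,\ (r_i-s_i)d_i-o_iQ_i\}.\tag{1}$$

We work with a wider class of items. A *polyhedral item* has a decision vector $Q_i$ in a polytope $X_i$, a resource use $A_iQ_i\in\mathbb R^m$, and a finite scenario list $\Omega_i$. Its profit in scenario $\omega_i\in\Omega_i$ is

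$$\pi_i(Q_i,\omega_i)=\max\{p:(Q_i,p,\chi)\in P_i(\omega_i)\text{ for some }\chi\}.\tag{2}$$

Here $P_i(\omega_i)$ is a polytope, given by inequalities, whose projection on $Q_i$ is $X_i$. Besides (1), this covers a multi-period production plan, or a product family with linear recourse. For polyhedral items, $A_i$ and $W$ may have entries of either sign.

The feasible orders and the joint scenarios are

$$X=\Big\{Q\in\prod_iX_i:\sum_iA_iQ_i\le W\Big\},\qquad \Omega=\Big\{\omega\in\prod_i\Omega_i:\sum_i\kappa_i(\omega_i)\le\Gamma\Big\}.$$

Both sets are assumed nonempty. The weights $\kappa_i$ let the decision maker exclude implausible combinations of scenarios. Taking $\kappa_i=0=\Gamma$ gives the full product, as in [1].

Let $\pi(Q,\omega)=\sum_i\pi_i(Q_i,\omega_i)$, let $V(\omega)=\max_{y\in X}\pi(y,\omega)$, and let $G(Q,\omega)=V(\omega)-\pi(Q,\omega)$. The deviation and relative problems with a feasible benchmark are

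$$\text{(DR–F)}\qquad R^*=\min_{Q\in X}R(Q),\qquad R(Q)=\max_{\omega\in\Omega}G(Q,\omega),$$

$$\text{(RR–F)}\qquad \min_{Q\in X}R^{\rm rel}(Q),\qquad R^{\rm rel}(Q)=\max_{\omega\in\Omega}\frac{G(Q,\omega)}{V(\omega)}.$$

In RR–F we assume $V>0$ in every scenario.

Divisibility is essential. If orders must be integral, a single scenario already gives a knapsack problem with $R^*=0$, so no finite ratio is achievable unless P = NP. In particular, and unlike [1], we do not require an order to be one of the listed demand values.

Interval, discrete and mixed scenarios all reduce to two scenarios per item.

**Lemma 1.** *Let the demands of newsboy items range independently over compact sets with least and greatest elements $\underline D_i$ and $\overline D_i$. Restricting each $d_i$ to $\{\underline D_i,\overline D_i\}$ changes neither $R(Q)$ nor $\min\{1,R^{\rm rel}(Q)\}$.*

All proofs are given in Appendix A. When every demand interval is $[0,1]$ and every $M_i=1$, Lemma 1 gives

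$$R(Q)=\max_{y\in X}\sum_i\big[u_i(y_i-Q_i)^++o_i(Q_i-y_i)^+\big].\tag{3}$$

**Example.** Take $n\ge2$ such items with $r_i=n$, $c_i=n-1$ and $s_i=l_i=0$, and a budget that pays for one unit in total. The deviation robust order of [1] is $Q_i=1/n$ for all $i$. It is also optimal for uniformly distributed demand. If no demand occurs, its regret is $n-1$. Ordering nothing has maximum regret 1, because no feasible order earns more than 1.

The remaining sections are arranged as follows. Section 3 evaluates the regret of a given order, and Section 4 minimizes it. Section 5 treats infinite families of demands and distributions. Section 6 gives the lower bounds, and Section 7 summarizes the results.

## 3. The regret of a given order

### 3.1. A geometric formulation

Fix $Q\in X$. Add a dummy item, with one scenario and zero profit, whose decision is the vector of unused resources in a sufficiently large box. The budgets then become equalities. For each item and scenario, record the changes in resource use and profit that the benchmark can make:

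$$K_i(\omega_i)=\big\{\big(A_i(y_i-Q_i),\ p-\pi_i(Q_i,\omega_i)\big):(y_i,p,\chi)\in P_i(\omega_i)\big\}.\tag{4}$$

These are polytopes in $\mathbb R^q$, where $q=m+1$. Each contains the origin, because the benchmark may copy $Q_i$. If $e$ is the last unit vector, then $G(Q,\omega)$ equals

$$T(\omega)=\max\Big\{t:\ te\in\sum_iK_i(\omega_i)\Big\}.\tag{5}$$

The vectors that sum to $T(\omega)e$ may be very long and cancel almost exactly. We therefore need coordinates adapted to them. The next lemma shows that a few items determine such coordinates.

**Lemma 2.** *Let $w_0,\dots,w_n\in\mathbb R^q$, $n\ge1$, sum to zero. There is a set $J$ of at most $2q$ indices such that*

$$\pm\frac{w_i}{n+1}\in\sum_{j\in J}[0,1]\,w_j\qquad\text{for }i=0,\dots,n.$$

### 3.2. Algorithm LIST

The input is any family of polytopes $K_i(\omega_i)\subset\mathbb R^q$ containing the origin, with rational weights $\kappa_i(\omega_i)$, for $1\le i\le n$ and $\omega_i\in\Omega_i$. Each polytope is given as an affine image of a polytope described by inequalities. Write $\kappa(\omega)=\sum_i\kappa_i(\omega_i)$.

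Let $\overline T$ be the sum over $i$ of the largest last coordinate occurring in any $K_i(\omega_i)$, so that $0\le T\le\overline T$. Put $\tau=\varepsilon/(qn)$. For every $J\subseteq\{1,\dots,n\}$ with $|J|\le2q$, and every choice of scenarios $(\omega_j)_{j\in J}$, perform these steps.

1. Form $H=[-\overline T,0]\,e+\sum_{j\in J}K_j(\omega_j)$ and $C=H\cap(-H)$.
2. Find a basis $b_1,\dots,b_k\in C$ of the span of $C$ in which all points of $C$ have coordinates in $[-2,2]$.
3. For $\xi\in\mathbb Z^k$ with $\|\xi\|_\infty\le2(n+1)/\tau+1$, define the cell
$$Z(\xi)=\Big\{\sum_h\beta_hb_h:\ \tau\xi_h\le\beta_h\le\tau(\xi_h+1)\text{ for all }h\Big\}.$$
Call $(\omega_i,\xi)$ admissible for item $i$ if $K_i(\omega_i)$ meets $Z(\xi)$. For $i\in J$, allow only the chosen scenario.
4. Set $F_0(0)=0$ and $F_0(z)=\infty$ for $z\ne0$. For $i=1,\dots,n$, compute
$$F_i(z)=\min\{F_{i-1}(z-\xi)+\kappa_i(\omega_i):(\omega_i,\xi)\text{ admissible for }i\}.$$
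5. For every $z$ with $F_n(z)<\infty$, add to the list one joint scenario that attains $F_n(z)$.

**Theorem 1.** *LIST runs in time $(L/\varepsilon)^{O(q)}$. For every $\omega\in\prod_i\Omega_i$, its output contains a joint scenario $\omega'$ with*

$$\kappa(\omega')\le\kappa(\omega)\qquad\text{and}\qquad T(\omega')\ge\frac{T(\omega)}{1+\varepsilon}.$$

The weights are never rounded. This lets us respect the bound $\Gamma$ exactly, and it also lets us treat relative regret.

## 4. Interval, discrete and mixed demand scenarios

The function $R$ is convex, and a nearly worst scenario gives a nearly tight cutting plane. We use the following form of approximate separation.

**Lemma 3.** *Let $Y$ be a nonempty rational polytope given by inequalities. Let $F:Y\to[0,\infty)$, $\alpha>0$ and $\eta\ge0$. Suppose that an oracle, given a rational $y\in Y$, returns an affine function $\ell$ of encoding length at most $\phi$ such that*

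$$\ell\le F\text{ on }Y,\qquad \ell(y)\ge\alpha F(y)-\eta.$$

*Then one can find $y\in Y$ with $\alpha F(y)\le(1+\varepsilon)\inf_YF+\eta$. The time and the number of oracle calls are polynomial in $\phi$, $1/\varepsilon$ and the encoding length of $Y$.*

Together with Theorem 1, this yields our main result.

**Theorem 2.** *For polyhedral items and $m$ budgets, an order $Q\in X$ with*

$$R(Q)\le(1+\varepsilon)R^*$$

*can be computed in time $(L/\varepsilon)^{O(m)}$. The same ratio and time hold for RR–F if $\Omega$ is the full product, $V>0$ on $\Omega$, and some feasible order has nonnegative profit in every scenario.*

In particular, the algorithm finds an order with zero regret whenever one exists. The profit condition holds for newsboy items when all $l_i=0$, since one may order nothing.

Lemma 1 gives the first statement below. The second follows because the gain $\theta(y-Q)$ of a linear item is greatest at an endpoint of the interval for $\theta$.

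**Corollary 1.** *For fixed $m$, DR–F has an FPTAS for newsboy items with interval, discrete or mixed demand scenarios. So does minimax regret linear programming with interval objective coefficients, lower and upper bounds on the variables, and $m$ further constraints.*

## 5. Moment, budgeted and Wasserstein scenarios

We now return to newsboy items and let a scenario be a demand distribution $P$ in a family $\mathcal P$. As in [5,6], the benchmark knows $P$. Put

$$\Delta_i(y_i,Q_i,P)=\mathbb E_P[\pi_i(y_i,d_i)-\pi_i(Q_i,d_i)],\qquad R(Q)=\sup_{P\in\mathcal P}\max_{y\in X}\sum_i\Delta_i(y_i,Q_i,P).$$

Again $R^*=\min_XR$. We consider three kinds of family. In the last two, the weights $\theta_i$ are positive, $\Gamma\ge0$, and the box is $\prod_i[\underline D_i,\overline D_i]$.

(a) *Marginal information.* $\mathcal P$ contains all distributions whose $i$th marginal lies in a nonempty set $\mathcal P_i$, for each $i$. We require that $h_i(y_i,Q_i)=\sup_{\mathcal P_i}\Delta_i$ be computable to within $\delta$ in time polynomial in $L$, the length of its arguments, and $\log(1/\delta)$.

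(b) *Budgeted deviations* [23]. $\mathcal P$ contains the point masses at those $d$ in the box with $\sum_i\theta_i|d_i-\hat d_i|\le\Gamma$, for a given $\hat d$ in the box.

(c) *Wasserstein balls.* $\mathcal P$ contains the distributions on the box within type-1 Wasserstein distance $\Gamma$ of an empirical distribution on the box. The ground metric is $\sum_i\theta_i|d_i-d_i'|$.

Case (a) includes a prescribed mean, variance and support interval for each item. Indeed, by Carathéodory's theorem, four atoms suffice to reproduce the two moments and $\Delta_i$. Hence $h_i$ can be found by bisection, each step being a semialgebraic feasibility problem in a fixed number of variables [24].

**Theorem 3.** *In each of the cases (a)–(c), and for any $\eta\in(0,1)$, an order $Q\in X$ with*

$$R(Q)\le(1+\varepsilon)R^*+\eta$$

*can be computed in time $\big((L+\log(1/\eta))/\varepsilon\big)^{O(m)}$.*

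A uniform grid on the scenarios would cost a power of $1/\eta$. The proof instead builds short scenario lists that depend on the order being evaluated. In cases (b) and (c), all items but one can be placed at breakpoints, and the remaining item is located by means of a shadow price.

## 6. Hardness results

Throughout this section the items are newsboy items with interval scenarios, and all resource coefficients are nonnegative. The lower bounds apply to finding an order, even if its regret need not be reported.

### 6.1. A fixed number of budgets

**Theorem 4.** *(i) With the single budget $\sum_ic_iQ_i\le W$, it is NP-hard to find an optimal order for DR–F, and NP-hard to decide whether $Q=0$ is optimal.*

*(ii) Under the Exponential Time Hypothesis (ETH), there is a constant $\beta>0$ such that, for every fixed $m$, DR–F has no approximation scheme running in time $\mathrm{poly}(L)\,(1/\varepsilon)^{\beta m}$.*

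Thus the feasible benchmark turns the linear-time interval problem of [1] into an NP-hard one. Under ETH, the exponent in Theorem 2 is optimal up to a constant factor.

### 6.2. An arbitrary number of budgets

**Theorem 5.** *When $m$ is part of the input, DR–F has a polynomial-time 2-approximation. For any fixed $\alpha>0$, it has no polynomial-time $(2-\alpha)$-approximation unless NP = RP.*

The upper bound is the midpoint argument of [14,15], applied to profit functions. The lower bound also applies to the linear programs studied in [13].

**Corollary 2.** *Unless NP = RP, minimax regret linear programming cannot be approximated in polynomial time within any constant below 2, even when every cost interval is $[0,1]$.*

## 7. Conclusion

We have determined how well minimax regret can be approximated in the interval newsboy model with divisible orders, when the benchmark is held to the retailer's own budgets. For a fixed number of budgets, the method extends to other inventory models and to distributional information. Table 1 collects the results. The polynomials in our running times have high degree, and a fast combinatorial scheme for one budget would be valuable.

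**Table 1.** Approximability of DR–F

| Items and scenarios | Budgets | Upper bound | Lower bound |
|---|---|---|---|
| Newsboy, interval | One | FPTAS | NP-hard |
| Polyhedral, finite lists | Fixed $m$ | FPTAS, time $(L/\varepsilon)^{O(m)}$ | Exponent $\Omega(m)$ under ETH |
| Newsboy, families (a)–(c) | Fixed $m$ | $(1+\varepsilon)R^*+\eta$ | Contain the interval case |
| Newsboy, interval | Arbitrary | Ratio 2 | Ratio 2 unless NP = RP |

## Appendix A

**Proof of Lemma 1.** Fix $y$, $Q$ and $\rho\in[0,1]$. As a function of $d_i$, the term $(1-\rho)\pi_i(y_i,d_i)$ has slopes in $[-l_i,\,r_i-s_i]$. The term $\pi_i(Q_i,d_i)$ has slope $r_i-s_i$ below $Q_i$ and slope $-l_i$ above it. Their difference is therefore nonincreasing and then nondecreasing, so it is greatest at $\underline D_i$ or $\overline D_i$.

Hence the restriction does not change $\max_d[(1-\rho)V(d)-\pi(Q,d)]$. For $\rho=0$ this maximum is $R(Q)$. It is nonpositive exactly when $R^{\rm rel}(Q)\le\rho$. □

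**Proof of Lemma 2.** We may assume that some $w_i\ne0$. Among the bases of the span that consist of given vectors, choose one, $(w_j)_{j\in B}$, of greatest volume. By Cramer's rule, $w_i=\sum_{j\in B}\beta_{ij}w_j$ with $|\beta_{ij}|\le1$.

Consider the linear program

$$\min\Big\{\sum_{h\notin B}t_h:\ \sum_{h\notin B}t_hw_h=-\frac1{n+1}\sum_{j\in B}w_j,\ t\ge0\Big\}.$$

The choice $t_h=1/(n+1)$ is feasible and has value at most 1. A basic optimal solution $t$ therefore has at most $q$ positive entries, each at most 1. Let $J$ be the union of $B$ and the support of $t$. Then

$$\pm\frac{w_i}{n+1}=\sum_{j\in B}\frac{1\pm\beta_{ij}}{n+1}\,w_j+\sum_{h\in J\setminus B}t_hw_h,$$

and every coefficient lies in $[0,1]$. □

**Proof of Theorem 1.** *Running time.* There are $L^{O(q)}$ choices of $J$ and its scenarios. Linear optimization over $C$ is a linear program of polynomial size. The span of $C$ is found by repeatedly optimizing linear forms that vanish on the points found so far.

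The basis in step 2 is a 2-approximate barycentric spanner. For a compact set spanning $\mathbb R^k$, one can be found with $O(k^2\log(k+1))$ linear optimizations [19]. If $k=0$, there is the single cell $\{0\}$. Each admissibility test is a linear program, and each stage of step 4 has $O(qn^3/\varepsilon)^q$ states. The time bound follows.

*Guarantee.* Fix $\omega$, and choose $w_i\in K_i(\omega_i)$ with $\sum_{i=1}^nw_i=T(\omega)e$. Put $w_0=-T(\omega)e$ and apply Lemma 2. Remove the index 0 from the resulting set if it is present, and call the remainder $J$. Consider the iteration that uses $J$ and the scenarios of $\omega$ on $J$.

We have $[0,1]w_0\subseteq[-\overline T,0]e$. Also $[0,1]w_j\subseteq K_j(\omega_j)$, because this polytope is convex and contains the origin. Lemma 2 thus gives $w_i\in(n+1)C$ for all $i$. Each $w_i$ therefore lies in one of the cells, say $Z(\xi_i)$, and $(\omega_i,\xi_i)$ is admissible.

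Let $\omega'$ be the scenario listed for $z=\sum_i\xi_i$. It agrees with $\omega$ on $J$, and $\kappa(\omega')\le\kappa(\omega)$. There are points $w_i'\in K_i(\omega_i')\cap Z(\xi_i')$ with $\sum_i\xi_i'=z$. Put

$$E=\sum_{i=1}^nw_i-\sum_{i=1}^nw_i'.$$

In the basis of step 2, each coordinate of $E$ is at most $n\tau=\varepsilon/q$ in absolute value. Since $C$ is convex and contains $\pm b_1,\dots,\pm b_k$, we get $E\in\varepsilon C\subseteq\varepsilon H$. Thus $E=\varepsilon(-te+\sum_{j\in J}v_j)$ for some $t\ge0$ and $v_j\in K_j(\omega_j')$. It follows that

$$(T(\omega)+\varepsilon t)\,e=\sum_{j\in J}(w_j'+\varepsilon v_j)+\sum_{i\notin J}w_i'\ \in\ (1+\varepsilon)\sum_iK_i(\omega_i').$$

The inclusion uses convexity and, for $i\notin J$, the fact that $0\in K_i(\omega_i')$. Hence $T(\omega')\ge T(\omega)/(1+\varepsilon)$. □

**Proof of Lemma 3.** Let $\mathcal A$ be the finite set consisting of the zero function and all affine minorants of $F$ with encoding length at most $\phi$. Put $\rho^*=\min_Y\max_{\ell\in\mathcal A}\ell$, so that $0\le\rho^*\le\inf_YF$. This is the value of a linear program whose inequalities have polynomial length. Thus it is zero or lies in $[2^{-\psi},2^\psi]$, for a computable polynomial bound $\psi$.

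Try the values $\rho=0$ and $\rho=2^{-\psi}(1+\varepsilon)^j$, $j\ge0$, in increasing order. For each, run the ellipsoid method on

$$Y_\rho=\{y\in Y:\ell(y)\le\rho\text{ for all }\ell\in\mathcal A\}.$$

Given a separation oracle and a bound on the length of the inequalities, this method finds a point of a rational polyhedron, or shows that it is empty, in oracle-polynomial time [20, Chapter 6]. We treat any point that it outputs as one more query.

At a query $y\notin Y$, return a violated inequality of $Y$. At a query $y\in Y$, call the given oracle. If $\ell(y)>\rho$, return the inequality $\ell\le\rho$. Otherwise stop the whole procedure and output $y$, which satisfies $\alpha F(y)\le\rho+\eta$.

Every returned inequality is valid for $Y_\rho$, so a run can end without our stopping only if $Y_\rho$ is empty. We therefore stop no later than the first trial value $\rho\ge\rho^*$. That value is at most $(1+\varepsilon)\rho^*$, and it is reached after $O(\psi/\varepsilon)$ trials. □

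**Proof of Theorem 2.** *DR–F.* Given $Q\in X$, run LIST on the polytopes (4). Among the listed scenarios of weight at most $\Gamma$, choose $\omega'$ with the largest $G(Q,\omega')$. Applying Theorem 1 to a worst scenario gives $G(Q,\omega')\ge R(Q)/(1+\varepsilon)$.

The dual feasible region of (2) does not depend on $Q_i$. A basic optimal dual solution therefore gives an affine function $f_i\ge\pi_i(\cdot,\omega_i')$ that is tight at $Q_i$ and has length polynomial in $L$. The number $V(\omega')$ also has length polynomial in $L$. The function

$$\ell(Q')=V(\omega')-\sum_if_i(Q_i')$$

satisfies $\ell\le R$ on $X$ and $\ell(Q)=G(Q,\omega')$. Lemma 3, with $\alpha=1/(1+\varepsilon)$ and $\eta=0$, gives the ratio $(1+\varepsilon)^2$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the claim.

*RR–F.* Let

$$X^+=\Big\{Q\in X:\sum_i\min_{\omega_i}\pi_i(Q_i,\omega_i)\ge0\Big\}.$$

This is the set of orders with $R^{\rm rel}\le1$. It is nonempty by assumption, so it contains every optimal order. By (2), it is the projection of an explicit polytope $Y$ of polynomial size.

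Given $Q\in X^+$, run LIST with the weights $\kappa_i(\omega_i)=\pi_i(Q_i,\omega_i)$. Let $G$ and $\pi$ be the regret and profit of $Q$ in a scenario attaining $R^{\rm rel}(Q)$. Some listed scenario has regret $G'\ge G/(1+\varepsilon)$ and profit $\pi'\in[0,\pi]$. Consequently

$$\frac{G'}{G'+\pi'}\ \ge\ \frac{G}{G+(1+\varepsilon)\pi}\ \ge\ \frac{R^{\rm rel}(Q)}{1+\varepsilon}.$$

Take the listed scenario $\omega'$ of largest relative regret. Use $\ell/V(\omega')$ as the minorant, with $\ell$ as above, and apply Lemma 3 on $Y$. □

**Proof of Theorem 3.** Assume $\varepsilon\le1/8$. Let $\Lambda=\max_i\max\{1,u_i,o_i\}$, and let $\delta\in(0,1)$ be a precision to be chosen at the end. Fix $Q\in X$ and put $\sigma=W-\sum_ia_iQ_i\ge0$. We construct the oracle of Lemma 3 in four steps.

*Step 1: separation by item.* Let $g_i(z,\gamma)$ be the supremum of $\Delta_i(Q_i+z,Q_i,P)$ when item $i$ uses at most $\gamma$ of the allowance $\Gamma$.

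- In (a), set $\Gamma=0$ and $g_i(z,0)=h_i(Q_i+z,Q_i)$.
- In (b), the use of item $i$ is $\theta_i|d_i-\hat d_i|$.
- In (c), it is $\theta_i$ times the Wasserstein distance between the $i$th marginal and its empirical counterpart.

In (c), the marginals of any member of $\mathcal P$ have total use at most $\Gamma$. Conversely, marginals with this property come from a member of $\mathcal P$: apply their optimal couplings independently, conditional on the sample point. Thus in all three cases

$$R(Q)=\max\Big\{\sum_ig_i(z_i,\gamma_i):\ Q+z\in X,\ \gamma\ge0,\ \sum_i\gamma_i\le\Gamma\Big\}.\tag{A.1}$$

The function $\Delta_i$ is concave in $y_i$, convex in $Q_i$, $\Lambda$-Lipschitz in each, and zero when $y_i=Q_i$. Hence

$$|g_i(z,\gamma)|\le\Lambda|z|,\qquad g_i(tz,\gamma)\ge t\,g_i(z,\gamma)\quad(0\le t\le1).\tag{A.2}$$

In (b) and (c), $g_i(z,\cdot)$ is continuous, nondecreasing and piecewise linear. Its breakpoints and maximizing marginals are computable in polynomial time. To see this for $z>0$, note that the gain, as a function of $d_i$, rises linearly on $[Q_i,Q_i+z]$ and is constant on either side.

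In (b), one simply raises $d_i$ as far as allowed. In (c), mass need only move upwards, and not beyond $\min\{Q_i+z,\overline D_i\}$. The gain is convex below that point, so it is optimal to send a fraction of each sample point all the way there. This is a continuous knapsack problem. The case $z<0$ is symmetric. We count $0$ and $\Gamma$ as breakpoints.

*Step 2: finite lists.* Let $Z_i$ consist of zero and the numbers $(M_i-Q_i)(1+\varepsilon)^{-j}$ and $-Q_i(1+\varepsilon)^{-j}$, for $j\ge0$. Each of the two sequences ends at its first term of absolute value at most $\delta$.

An *option* for item $i$ is a triple $(\zeta,p,\kappa)$ with $\zeta\in Z_i$, $\kappa\in[0,\Gamma]$ and $p\le g_i(\zeta,\kappa)$. The *regular* options have $\kappa$ at a breakpoint and $p=g_i(\zeta,\kappa)$. In case (a), we instead take a rational $p$ at most $\delta$ below this value.

In (b) and (c) we add further options. A *price vector* is the solution $\lambda\in\mathbb R^m$ of $m$ linearly independent equations of the following kinds: $\lambda_h=0$, or $\zeta\,\lambda\cdot a_i=p$ for a regular option of some item $i$. For each price vector, each item $k$ and each $\zeta\in Z_k$, consider

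$$p=\zeta\,\lambda\cdot a_k+\rho,\qquad \rho\in\{0\}\cup\{\delta(1+\varepsilon)^j:j\ge0\}.\tag{A.3}$$

Whenever $p\le g_k(\zeta,\Gamma)$, add the option $(\zeta,p,\kappa)$ with the least possible $\kappa$. If $L$ is taken to include the length of $Q$, there are $((L+\log(1/\delta))/\varepsilon)^{O(m)}$ options in all.

A selection of one option per item has weight $\sum_i\kappa_i$ and value

$$U=\max\Big\{\sum_it_ip_i:\ \sum_it_i\zeta_ia_i\le\sigma,\ 0\le t_i\le1\Big\}.\tag{A.4}$$

This is (5) for the segments from the origin to $(\zeta_ia_i,p_i)$, together with the dummy item.

*Step 3: a good selection exists.* We claim that some selection of weight at most $\Gamma$, with at most one nonregular option, has

$$U\ge\frac{1-2\varepsilon}{1+\varepsilon}R(Q)-3n\Lambda\delta.\tag{A.5}$$

Let $(z,\gamma)$ attain (A.1). If $z_i=0$, take $\zeta_i=t_i=0$. Otherwise, among the members of $Z_i$ with the sign of $z_i$, let $\zeta_i$ have the largest absolute value not exceeding $|z_i|$. If there is none, take the one of smallest absolute value, in which case $|z_i|<|\zeta_i|\le\delta$. Put $t_i=z_i/((1+\varepsilon)\zeta_i)$.

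Then $t$ is feasible in (A.4), since $\sigma\ge0$. By (A.2),

$$\sum_it_i\,g_i(\zeta_i,\gamma_i)\ge\frac{R(Q)}{1+\varepsilon}-2n\Lambda\delta.\tag{A.6}$$

In case (a), this proves (A.5).

In (b) and (c), keep each $\gamma_i$ within its current linear piece, and maximize the left side of (A.6) subject to $\sum_i\gamma_i\le\Gamma$. At an optimal vertex, at most one coordinate $\gamma_k$ is not a breakpoint. Put $p_i^*=g_i(\zeta_i,\gamma_i)$. Let $U^*$ and $t^*$ be the optimal value and an optimal solution of (A.4) for these data. Then $U^*$ is at least the right side of (A.6).

If there is no exceptional coordinate, the claim follows. It also follows if $t_k^*=0$, since we may then set $\gamma_k=0$. So suppose $t_k^*>0$.

For $0\le x\le t_k^*$, let $\Phi(x)$ be the value of (A.4) with $t_k$ fixed at $x$. Scaling $t^*$ shows that this program is feasible and that $0\le\Phi(x)\le U^*=\Phi(t_k^*)$. By duality,

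$$\Phi(x)=\min_{\lambda\ge0}\Big\{x\,(p_k^*-\zeta_k\lambda\cdot a_k)+\lambda\cdot\sigma+\sum_{i\ne k}(p_i^*-\zeta_i\lambda\cdot a_i)^+\Big\}.$$

The hyperplanes $\zeta_i\lambda\cdot a_i=p_i^*$, $i\ne k$, divide the orthant into pointed polyhedra, on each of which the objective is affine. Hence, at $x=t_k^*/2$, the minimum is attained at a price vector $\lambda$. With $\mu=p_k^*-\zeta_k\lambda\cdot a_k$, we obtain

$$\Phi(x)\le\Phi(t_k^*/2)+\mu\,(x-t_k^*/2).$$

Taking $x=t_k^*$ gives $\mu\ge0$. Taking $x=0$ gives $\mu t_k^*\le2U^*$.

Round $\mu$ down to a value $\rho$ in (A.3), so that $\mu-\rho\le\varepsilon\mu+\delta$. The resulting option has $p\le p_k^*$, so its weight is at most $\gamma_k$. Evaluating (A.4) at $t^*$ gives a value of at least $(1-2\varepsilon)U^*-\delta$. This proves (A.5).

*Step 4: the cutting plane.* Run LIST once on the regular options. In (b) and (c), also run it separately for each price vector, on the regular options and those generated by that vector. Each run has input of polynomial size, so the total exponent remains $O(m)$.

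By Theorem 1 and (A.5), the best listed selection of weight at most $\Gamma$ has value $U\ge(1-4\varepsilon)R(Q)-3n\Lambda\delta$. Let $t$ solve (A.4) for it, and put $y_i=Q_i+t_i\zeta_i$. Then $y\in X$, and (A.2) gives $\sum_ig_i(y_i-Q_i,\kappa_i)\ge U$.

In (a), put $f_i=h_i(y_i,\cdot)$. In (b) and (c), put $f_i=\Delta_i(y_i,\cdot,P)$, using marginals that attain $g_i(y_i-Q_i,\kappa_i)$. The $f_i$ are convex and $\Lambda$-Lipschitz. Their sum is at most $R$ on $X$ and at least $U$ at $Q$.

The secant of $f_i$ through $Q_i$ and $Q_i+\delta$ lies below $f_i$ outside that interval, and exceeds it by at most $\Lambda\delta$ inside. Lower each secant by $\Lambda\delta$ and add the results. The coefficients of this minorant are bounded independently of $Q$. Compute them to a fixed precision that makes the error on $X$ at most $\delta$, and subtract $\delta$.

We obtain an affine function $\ell\le R$, of length polynomial in $L+\log(1/\delta)$, with

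$$\ell(Q)\ge(1-4\varepsilon)R(Q)-6n\Lambda\delta.$$

Lemma 3 now yields an order with regret at most $(1+10\varepsilon)R^*+12n\Lambda\delta$. Take $\delta=\eta/(12n\Lambda)$ and replace $\varepsilon$ by $\varepsilon/10$. □

**Proof of Theorem 4.** Consider the following partition problem. We are given nonnegative integer vectors $a_1,\dots,a_n$ and $W\ne0$ in $\mathbb Z^m$ with $\sum_ia_i=2W$. We ask whether some subset of the $a_i$ sums to $W$.

Put $B=\|W\|_1$. Create items with demand in $[0,1]$, $M_i=1$, resource use $a_i$, and

$$u_i=\|a_i\|_1,\qquad o_i=\Big(1+\frac1{2B}\Big)u_i.$$

These costs arise from $s_i=l_i=0$, $c_i=o_i$ and $r_i=u_i+o_i$. For $m=1$, $a_i$ is proportional to $c_i$, so the constraint is a purchasing budget. Write $z(Q)=\sum_iu_iQ_i$. Every feasible $y$ has $z(y)\le B$, with equality at $y=(\frac12,\dots,\frac12)$. Thus (3) gives

$$R(0)=B,\qquad R(Q)\ge B-z(Q).\tag{A.7}$$

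Suppose that a partition exists. The indicator vectors of both parts are feasible, and averaging (3) over them gives

$$R(Q)\ge\frac12\sum_i\big[u_i(1-Q_i)+o_iQ_i\big]=B+\frac{z(Q)}{4B}.\tag{A.8}$$

So $Q=0$ is optimal and $R^*=B$.

Suppose that no partition exists. Take any $y\in X$ and round it to a nearest 0–1 vector $\hat y$. Then

$$1\le\Big\|W-\sum_ia_i\hat y_i\Big\|_1\le B-z(y)+\sum_iu_i|y_i-\hat y_i|.$$

For each $i$ we have $|y_i-\frac14|\le\frac14+\frac12y_i-\frac12|y_i-\hat y_i|$. Multiplying by $u_i$ and summing gives $\sum_iu_i|y_i-\frac14|\le B-\frac12$. At the feasible order $Q=(\frac14,\dots,\frac14)$, the excess of $o_i$ over $u_i$ adds at most $\frac14$ in total to (3). Hence $R^*\le B-\frac14$, and $Q=0$ is not optimal.

Now let $\varepsilon=1/(64B^2)$, and let $Q$ be $(1+\varepsilon)$-optimal. If a partition exists, (A.8) gives $z(Q)\le1/16$. Otherwise (A.7) gives $z(Q)>1/8$. The order therefore decides the partition problem. For $m=1$ that problem is NP-complete [25], which proves (i).

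For (ii), take a 3-SAT formula with $\nu$ variables and clauses in total. ETH and the sparsification lemma [26] give a constant $\beta_0>0$ such that satisfiability cannot be decided in time $2^{\beta_0\nu}\mathrm{poly}(\nu)$.

Introduce 0–1 unknowns and the equation $x+\bar x=1$ for each variable. For each clause, require its three literals, two private unknowns and one global unknown to sum to 3. Each right side is half the sum of the coefficients in its row, so the complement of a solution is also a solution. We may thus set the global unknown to zero, and the system is solvable exactly when the formula is satisfiable.

Divide the $\nu$ equations into $m$ groups of size at most $\lceil\nu/m\rceil$. Combine each group into one equation, using the multipliers $1,7,7^2,\dots$. No carries occur, because every row sum is at most 6. The result is an equivalent partition instance with $B\le m\,7^{\lceil\nu/m\rceil}$.

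For fixed $m$, a scheme as in (ii) would decide this instance in time $7^{2\beta\nu}\mathrm{poly}(\nu)$. This is impossible for $\beta=\beta_0/(2\log_27)$. □

**Proof of Theorem 5.** *Upper bound.* Let $h(y,Q)=\max_d[\pi(y,d)-\pi(Q,d)]$. This function satisfies the triangle inequality. By the proof of Lemma 1,

$$h(y,Q)-h(Q,y)=S(y)-S(Q),\qquad\text{where }S(y)=\pi(y,\underline D)+\pi(y,\overline D).$$

Find a maximizer $\tilde Q$ of $S$ on $X$ by linear programming, and let $Q^*$ be optimal for DR–F. For every $y\in X$,

$$h(y,\tilde Q)\le h(y,Q^*)+h(Q^*,\tilde Q)\le h(y,Q^*)+h(\tilde Q,Q^*)\le2R^*.$$

*Lower bound.* We use two published results.

- For each fixed $\delta>0$, a Boolean formula can be mapped in polynomial time to a graph and an integer $N\ge1$ with the following property. The independence number equals $N$ if the formula is satisfiable, and is at most $\delta N$ otherwise [27,28].
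- If a polynomial-time algorithm finds the solution of every formula that has exactly one satisfying assignment, then NP = RP [29].

Suppose there is a $(2-\alpha)$-approximation, where we may take $\alpha\in(0,1)$ rational. Put $k=2\lceil6/\alpha\rceil$ and $\delta=\alpha/(4k)$. Consider $k$ formulas of which exactly one, with unknown index $j^*$, is satisfiable. Let $(\mathcal G_j,N_j)$ be their images under the map above.

Create a selector item for each $j$, with $u_j=1$. Create an item for each vertex $v$ of each $\mathcal G_j$, with $u_v=2/N_j$. All overage costs are zero, and all demands and orders lie in $[0,1]$. The budgets are

$$\sum_{j=1}^kQ_j\le1,\qquad Q_v+Q_{v'}\le1\ \ (vv'\text{ an edge}),\qquad 2Q_v+\sum_{j'\ne j}Q_{j'}\le2\ \ (v\in\mathcal G_j).$$

In any feasible order, the vertices with quantity above $\frac12$ form an independent set.

First consider the feasible order with $Q_{j^*}=1$, all other selectors zero, and all vertex quantities $\frac12$. Take any $y\in X$ and put $\mu=\sum_{j\ne j^*}y_j$. The selectors contribute $\mu$ to (3). Every $v\in\mathcal G_{j^*}$ has $y_v-\frac12\le(1-\mu)/2$, so this graph contributes at most $1-\mu$. Each other graph contributes at most $\delta$. Hence $R^*\le1+\alpha/4$, and the algorithm returns an order $Q$ with $R(Q)\le2-\alpha/2$.

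For this order put $\beta_j=|\{v\in\mathcal G_j:Q_v>\frac12\}|/N_j$. Let $y$ equal 1 on selector $j^*$ and on a maximum independent set of $\mathcal G_{j^*}$, and 0 elsewhere. This benchmark is feasible, and (3) gives

$$R(Q)\ge(1-Q_{j^*})+(1-\beta_{j^*}).$$

Thus $Q_{j^*}+\beta_{j^*}\ge\alpha/2$. On the other hand, $\sum_j(Q_j+\beta_j)\le2+k\delta\le3$. At most $6/\alpha\le k/2$ indices therefore satisfy $Q_j+\beta_j\ge\alpha/2$, and $j^*$ is among them.

Now take a formula with exactly one satisfying assignment. Maintain at most $k/2$ distinct assignments to its first $t$ variables, one of which extends to the solution. Extend each in both ways to variable $t+1$. Exactly one of the resulting restricted formulas is satisfiable. Pad the collection to size $k$ with unsatisfiable formulas, and apply the procedure above to retain at most $k/2$ of the assignments.

After the last variable, test the survivors. This finds the solution in polynomial time, so NP = RP. □

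**Proof of Corollary 2.** In the instances just constructed, substitute $x_i=u_i(1-Q_i)$. This maps $X$ bijectively onto an explicit polytope $X'$ in the nonnegative orthant, and (3) becomes

$$\max_{x'\in X'}\sum_i(x_i-x_i')^+=\max_{c\in[0,1]^n}\Big(c\cdot x-\min_{x'\in X'}c\cdot x'\Big).$$

This is the maximum regret of $x$ in a linear program whose cost intervals are all $[0,1]$. □
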